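# Limits of ℓ₀-Norm Recovery: Single-Letter Lower Bounds and an Exact Threshold for Sufficiently Sparse Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the mean square error (MSE) of $\ell_0$-regularized least squares in the large-system limit. The source is i.i.d. and non-constant with finite moments, the noise is Gaussian, and the estimation parameter is deterministic but arbitrary. No assumption on replica symmetry or its breaking is made. For i.i.d. Gaussian matrices and all but countably many noise variances, we obtain a single-letter bound that lies strictly above the minimum MSE. A second bound covers all rotationally invariant matrices with bounded spectrum and compression rate $r>1$. For sparse Gaussian sources, it shows that $\ell_0$ recovery improves on the all-zero estimate by at most $O(r^{-2})$, whereas linear recovery with a Gaussian matrix gains order $r^{-1}$. Finally, for Gaussian matrices and sparse Gaussian sources whose sparsity factor $\alpha$ is below an absolute constant, we find an exact threshold. With noise variance $\lambda_0$, some fixed estimation parameter beats the all-zero estimate with high probability if and only if $\lambda_0+\alpha r<1$. Otherwise, every fixed parameter is strictly worse on average.

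## I. Introduction

Let a source vector $x\in\mathbb R^n$ be observed through
$$y=Ax+z,\tag{1}$$
where $A$ is a random $k\times n$ matrix and $z$ is white Gaussian noise of variance $\lambda_0$. The $\ell_0$-norm recovery scheme is the maximum-a-posteriori (MAP) estimator
$$\hat x=\arg\min_{v\in\mathbb R^n}\Big[\frac1{2\lambda}\|y-Av\|^2+\|v\|_0\Big]\tag{2}$$
with estimation parameter $\lambda>0$. We ask how small its distortion $D_n=\|\hat x-x\|^2/n$ can be made when $n/k\to r$.

### A. Replica Predictions

Under the replica symmetric (RS) ansatz, (2) decouples into a scalar Gaussian channel followed by hard thresholding [2]. The instability of this ansatz was observed in [3]. Bereyhi, Müller and Schulz-Baldes [1] derived the decoupled system for $b$ steps of replica symmetry breaking ($b$RSB) and for rotationally invariant matrices. A later 1RSB study is [4].

In the numerical results of [1], the RS prediction for (2) breaks down as $r$ grows, while the tuned 1RSB prediction stays between the minimum MSE (MMSE) and the MSE of the LASSO. That work conjectures that many breaking steps are needed at large rates. Its only rigorous reference curve is the MMSE. This leaves open how much of the predicted advantage of (2) survives in the exact solution.

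### B. Rigorous Results in Compressive Sensing

For Gaussian matrices, the limiting MMSE [5], [6] and the LASSO risk [7] are known. Subset selection is known to suffer at low signal-to-noise ratio [8], [9], and the fixed points of message passing with $\ell_p$ penalties show the same effect [10].

The closest rigorous result is by Ghosh, Guo, Weng and Maleki [11, Proposition 1]. They prove that best subset selection is far from minimax at low and moderate signal-to-noise ratio. There, the sparsity factor vanishes, the risk is worst-case, and the subset size is set to the sparsity level rather than tuned. We know of no earlier lower bound above the MMSE for the tuned global minimizer (2) at a fixed rate and sparsity factor.

### C. Contribution and Outline

Our starting point is an identity at finite $n$. For a Gaussian matrix, each entry of $\hat x$ is either zero or the *unshrunk* output of a Gaussian channel. Symmetry breaking can affect the noise variance and the decision to keep the output, but not this form. We obtain three results.

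- For Gaussian matrices and generic $\lambda_0$, a lower bound strictly above the MMSE (Proposition 1).
- For rotationally invariant matrices with bounded spectrum and $r>1$, a lower bound that uses only a bound on the spectrum (Proposition 2).
- For Gaussian matrices and sufficiently sparse Gaussian sources, the exact rate at which tuned $\ell_0$ recovery stops beating the all-zero estimate (Proposition 3).

Any exact replica ansatz must respect these limits, whatever its number of steps.

Several tools are borrowed. Projecting out a column is the leave-one-out method, used in [12] for convex estimators. A rotation that turns a column into an additional measurement is used in [5]. Lemma 2 uses the argument of [13] for Gaussian projections, and keep-or-kill rules go back to [14].

Section II formulates the problem and Section III gives the identity. Section IV states the main results, which are applied in Section V. Section VI concludes. The longer proofs are in the appendices.

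### D. Notations

We write $J=A^{\mathsf T}A$, $[1:n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The matrix $A_S$ consists of the columns indexed by $S$, and $A_S^+$ is its pseudoinverse. The variables $N,N'$ are independent standard Gaussians. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, and $o_P(1)$ tends to zero in probability.

## II. Problem Formulation

We impose the following conditions on (1).

(a) The entries of $x$ are i.i.d. copies of a non-constant variable $\mathrm x$ with finite moments of all orders. We put $P=\mathsf E\,\mathrm x^2$.

(b) $z\sim\mathcal N(0,\lambda_0\mathrm I)$ with $\lambda_0>0$, and $x,A,z$ are independent.

(c) $k=\lfloor n/r\rfloor$ for a fixed $r>0$.

(d) $A$ is either *Gaussian*, with i.i.d. $\mathcal N(0,1/k)$ entries, or *rotationally invariant*, meaning that $J$ has Haar eigenvectors independent of its eigenvalues.

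Put $\theta=\sqrt{2\lambda}$, so that $\hat x$ minimizes
$$F(v)=\|y-Av\|^2+\theta^2\|v\|_0.$$
The columns used by a minimizer are linearly independent, so a minimizer is determined by its support. We break ties by choosing the support of least total weight, where the indices carry independent uniform weights $\omega_j$. Then the coordinates are exchangeable.

**Definition 1 (Bayes decoupled system).** For $\lambda_1>0$, let $\tau^2$ minimize
$$\Psi(\tau^2)=I(\mathrm x;\mathrm x+\tau N)+\frac1{2r}\Big(\frac{\lambda_1}{\tau^2}+\log\tau^2\Big).\tag{3}$$
We call $\lambda_1$ *regular* if the minimizer is unique. The Bayes decoupled system at $\lambda_1$ consists of
$$T=\mathrm x+\tau N,\qquad \eta(t)=\mathsf E[\mathrm x\mid T=t],\qquad M=\mathsf E(\mathrm x-\eta(T))^2.$$

The minimum of (3) is concave in $\lambda_1$ and has a kink wherever the minimizer is not unique. Hence all but countably many values are regular. Stationarity and the I-MMSE relation give
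$$\tau^2=\lambda_1+rM.\tag{4}$$

## III. An Exact Decoupling Property

Fix $I=[1:L]$ and split vectors as $v=(v_I,v')$. Suppose that $A_I$ has full column rank, and let $\Pi$ project onto the orthogonal complement of its range. Let $\hat x'$ denote the minimizer, under the same tie rule, of the reduced cost
$$F'(v')=\|\Pi(y-A_{I^c}v')\|^2+\theta^2\|v'\|_0.$$
Define
$$Y=A_I^+(y-A_{I^c}\hat x'),\qquad \tilde x=(Y,\hat x').\tag{5}$$

**Lemma 1.** *We have $F(\tilde x)\le \min F+L\theta^2$. If $\hat x_i\ne0$ for all $i\in I$, then $\hat x=\tilde x$ almost surely.*

*Proof.* For every $v$ we have $F(v)\ge F'(v')+\theta^2\|v_I\|_0$, with equality at $\tilde x$. This gives the first claim. If $I$ lies in the support of $\hat x$, then
$$F(\hat x)\ge F'(\hat x_{I^c})+L\theta^2\ge F'(\hat x')+L\theta^2\ge F(\tilde x)\ge F(\hat x).$$
Thus $\hat x_{I^c}$ minimizes $F'$, while $\tilde x$ minimizes $F$ and has $I$ in its support. The tie rule forces the two supports to agree. ∎

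For Gaussian $A$, write $A_I=Q_1R$ with $R$ upper triangular with positive diagonal. Complete $Q_1$ to an orthogonal matrix $[Q_1\ Q_2]$ depending only on $A_I$. Then
$$y^\circ:=Q_1^{\mathsf T}y=Rx_I+Gx'+z^\circ,\qquad y':=Q_2^{\mathsf T}y=A'x'+z'.\tag{6}$$
Here $G,A'$ have i.i.d. $\mathcal N(0,1/k)$ entries, and $z^\circ,z'$ are white with variance $\lambda_0$. These four objects, $A_I$ and $x$ are independent. Moreover, $R\to\mathrm I$ in probability.

The vector $\hat x'$ depends only on $(A',y',\omega)$, and
$$Y=x_I+R^{-1}\big(G(x'-\hat x')+z^\circ\big).\tag{7}$$
For $L=1$, the entry $\hat x_1$ is therefore either $0$ or
$$x_1+R^{-1}\sqrt{\lambda_0+\|x'-\hat x'\|^2/k}\;N,$$
with $N$ independent of $(x,\hat x',R)$.

## IV. Main Results

### A. Lower Bounds

Suppose that a symbol has posterior mean $a$, and that the estimate must be either $t$ or $0$. The better choice improves on $0$ in expected square error by
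$$\psi(a,t)=(2at-t^2)_+=a^2-\min\{a^2,(a-t)^2\}.$$

**Proposition 1 (Gaussian matrices).** *Let $A$ be Gaussian and $\lambda_0$ regular. With the Bayes decoupled system at $\lambda_0$, define for $D\ge M$*
$$H(D)=\mathsf E\,\psi\big(\eta(T),\,T+\sqrt{r(D-M)}\,N'\big),$$
*and let*
$$D_*=\min\{D\ge M:\ D\ge P-H(D)\}.\tag{8}$$
*Then $D_*>M$. For every deterministic sequence of estimation parameters and every $\epsilon>0$, we have $D_n\ge D_*-\epsilon$ w.h.p.*

**Proposition 2 (Rotationally invariant matrices).** *Let $r>1$, and let $A$ be rotationally invariant with $\|J\|\le d$ for a constant $d$. Take the Bayes decoupled system at any regular $\lambda_1<\lambda_0(\sqrt r-1)^2/d$. For every deterministic sequence of estimation parameters and every $\epsilon>0$, w.h.p.*
$$D_n\ge P-\sup_{w\in\mathbb R}\mathsf E\,\psi(\eta(T),T+w)-\epsilon.\tag{9}$$

*Proof.* Both propositions are proved in Appendix B. We show that $Y$ is asymptotically the Bayes statistic $T$ plus an independent shift. Lemma 1 then bounds all moments of the gain over the all-zero estimate, so no self-averaging assumption is needed. ∎

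### B. The Exact Threshold

The *sparse Gaussian source* with sparsity factor $\alpha\in(0,1]$ has law $(1-\alpha)\delta_0+\alpha\,\mathcal N(0,1)$. The all-zero estimate has asymptotic distortion $\alpha$.

**Proposition 3 (Threshold).** *Let $A$ be Gaussian and the source sparse Gaussian.*

*(i) If $\lambda_0+\alpha r<1$, there are $\lambda>0$ and $\epsilon>0$ such that $D_n\le\alpha-\epsilon$ w.h.p.*

*(ii) There is an absolute constant $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $\lambda_0+\alpha r\ge1$, then for every fixed $\lambda>0$,*
$$\liminf_{n\to\infty}\mathsf E\min\{D_n,2\alpha\}>\alpha.\tag{10}$$

*Proof.* See Appendices C and D. ∎

The clipping in (10) strengthens the claim, because it shows that the excess does not come from rare ill-conditioned supports. If $D_n$ has a deterministic limit, as assumed in [1], this limit exceeds $\alpha$.

The quantity $\lambda_0+\alpha r$ is the noise variance of the matched filter. In a scalar channel, hard thresholding helps exactly when the noise variance is below one. Part (ii) shows that the joint search over all supports does not move this boundary. The boundary itself is included, although the first-order gain vanishes there.

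## V. Large Compressive Sensing Systems

For the sparse Gaussian source, $\eta(t)=\pi(t)\,t/(1+\tau^2)$, where $\pi(t)=\Pr\{\mathrm x\ne0\mid T=t\}$. With $\pi_N=\pi(\sqrt{1+\tau^2}\,N)$,
$$\alpha-M=\frac{\alpha}{1+\tau^2}\,\mathsf E[N^2\pi_N],\qquad \pi_N\le\frac{\alpha}{1-\alpha}\,e^{N^2/(2\tau^2)}.\tag{11}$$

**Corollary 1.** *Let the source be sparse Gaussian with $\alpha r>2$. For every rotationally invariant ensemble with bounded spectrum, every $\lambda_0>0$ and every deterministic sequence of estimation parameters, w.h.p.*
$$D_n\ge\alpha-(\alpha r-2)^{-2}.$$

*Proof.* Apply Proposition 2 and put $c=1/(1+\tau^2)$. By (11), $M\ge\alpha\tau^2c$, so (4) gives $c\le1/(\alpha r)<1/2$.

By symmetry, take $w=-a\le0$. Since $0\le\eta(t)/t\le c$, the integrand in (9) vanishes unless $u=T-a>0$. In that case it is at most $(2cau-(1-2c)u^2)_+$.

The density $f$ of $T$ decreases on $[0,\infty)$. It is a mixture of centered Gaussians of variance at most $1/c$, so $a^3f(a)\le0.47/c$. The expectation in (9) is therefore at most
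$$f(a)\,\frac{(2ca)^3}{6(1-2c)^2}\le\frac{0.63}{(1/c-2)^2}\le\frac{0.63}{(\alpha r-2)^2}.\qquad∎$$

**Example 1 (Large rates).** With a Gaussian matrix, the best multiple of $A^{\mathsf T}y$ has asymptotic distortion $\alpha-\alpha^2/(\alpha+\lambda_0+\alpha r)$. For large $r$, this simple linear scheme beats $\ell_0$ recovery with every bounded rotationally invariant ensemble and every deterministic tuning.

**Example 2 (Small rates).** As $r\downarrow0$, the bound $D_*$ tends to $\alpha-\mathsf E\,\psi(\eta(T),T)$ with $\tau^2=\lambda_0$. Since $\pi(t)$ is nondecreasing in $|t|$, this is the infimum of the risk over hard thresholds. In the same limit, $\|J-\mathrm I\|=O(\sqrt r)$. Inequalities (17) and (18) below, with $w=r^{1/4}$, then show that $\hat x$ approaches hard thresholding of $A^{\mathsf T}y$. So Proposition 1 is tight in this limit.

**Example 3 (The setting of [1]).** Take a Gaussian matrix with $\alpha=0.1$, $\lambda_0=0.01$ and $r=6$. Numerical evaluation gives $\tau^2\approx0.345$ and the following approximate values, which are not used in any proof.

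| Scheme | MSE$/\alpha$ | in dB |
|---|---|---|
| MMSE | 0.56 | −2.5 |
| Tuned LASSO, by [7] | 0.60 | −2.2 |
| Lower bound (8) for $\ell_0$ recovery | 0.75 | −1.2 |

The 1RSB curve in [1, Fig. 9] lies below the LASSO curve throughout the plotted range $1\le r\le6$. By these values, the true order at $r=6$ is the opposite one, with a gap of at least about 1 dB.

## VI. Conclusion

The $\ell_0$ scheme cannot shrink the entries that it keeps. This gives lower bounds on its distortion that hold however many breaking steps the exact solution needs. For Gaussian matrices and sufficiently sparse Gaussian sources, the tuned scheme beats the all-zero estimate exactly for $r<(1-\lambda_0)/\alpha$.

We have not determined the distortion below this rate. We have also not computed $\alpha_0$, and we do not claim that it reaches the value $0.1$ used in [1].

## Appendix A: The Posterior Distribution

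In this appendix, $A$ is Gaussian and its noise variance is a regular value $\lambda_1$. Let $\bar x=\mathsf E[x\mid A,y]$, and let $\check x$ be a sample from the posterior. We use the overlap theorem of Barbier et al. [6, Theorem 2 and Eq. (7)]. For the linear channel and a source satisfying (a), it states that
$$|x\cdot\check x|/n\to q:=P-M\quad\text{in probability.}\tag{12}$$
At its critical points, the potential of [6] equals $-\Psi$ up to a constant, so their uniqueness hypothesis is regularity.

In the normalization of [6], our noise variance is $(\lambda_1/r)(1+O(1/n))$, both for (1) and for the reduced system in (6). The correction changes the joint law by $o(1)$ in total variation. Hence (12) holds for both systems.

In the notation of (6), put
$$\bar x'=\mathsf E[x'\mid A',y'],\qquad T_I=y^\circ-G\bar x',\qquad\mathcal R=(A,y').$$

**Lemma 2.** *(i) We have $\|\bar x\|^2/n\to q$. For every unit vector $u$ computed from $(A,y)$ and independent randomness, $u\cdot(x-\bar x)/\sqrt n\to0$ in $L^2$. The same holds for the reduced system.*

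*(ii) Up to $o(1)$ in total variation, the pairs $(x_i,T_i)$, $i\in I$, are i.i.d. copies of $(\mathrm x,T)$ and are independent of $\mathcal R$. Moreover, $\bar x_i=\eta(T_i)+o_P(1)$.*

*Proof.* (i) Put $Q=x\cdot\check x/n$. By (12) and the moment assumption, $\mathsf E(Q^2-q^2)^2\to0$.

View $xx^{\mathsf T}/n$ as a vector. Its inner product with $\check x\check x^{\mathsf T}/n$ is $Q^2$. The squared Frobenius norm of its posterior covariance is the second moment of this kernel after centering in both arguments. It is therefore at most $\mathsf E[(Q^2-q^2)^2\mid A,y]$.

Let $b=A^{\mathsf T}y$. Since $\|b\|^2/n$ has bounded moments, the expected posterior variance of $(u\cdot x/\sqrt n)(b\cdot x/n)$ tends to zero. Since $b\cdot x/n\to P>0$ in $L^4$, the same is true of $u\cdot x/\sqrt n$.

Applying this in the directions of $\check x$ and $\bar x$ gives $Q=\|\bar x\|^2/n+o_P(1)$. Now (12) gives $\|\bar x\|^2/n\to q$.

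(ii) Let $\phi_s$ be the density of $\mathcal N(0,s\mathrm I_L)$. Given $(\mathcal R,x_I)$, the vector $T_I-Rx_I$ has density
$$\Lambda(t)=\mathsf E\big[\phi_{\lambda_1}(t-G(x'-\bar x'))\mid\mathcal R\big].$$
Let $e^1,e^2$ be the deviations from $\bar x'$ of two independent samples of the reduced posterior. By (i), $\|e^j\|^2/k\to rM$ and $e^1\cdot e^2/k\to0$ in probability.

These vectors are independent of $G$. Averaging over $G$ and using (4) gives $\mathsf E\Lambda(t)\to\phi_{\tau^2}(t)$ and $\mathsf E\Lambda(t)^2\to\phi_{\tau^2}(t)^2$. By dominated convergence,
$$\mathsf E\int|\Lambda-\phi_{\tau^2}|=2\,\mathsf E\int(\phi_{\tau^2}-\Lambda)_+\to0.$$
Since $R\to\mathrm I$ and $x_I$ is independent of $\mathcal R$, the first claim follows.

The pair $(\mathcal R,T_I)$ carries the same information as $(A,y)$. Conditional expectations of bounded functions are stable in $L^1$ under small changes of the joint law in total variation. Truncating $x_i$ gives the second claim. ∎

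## Appendix B: Proof of Propositions 1 and 2

**Reduction to a Gaussian system.** For Proposition 1, put $(A_0,y_0)=(A,y)$.

For Proposition 2, let $A_0$ be Gaussian and $y_0=A_0x+z_0$, with noise variance $\lambda_1$. The law of $(x,\hat x)$ depends on the ensemble only through the law of $J$. We may therefore take
$$A=BA_0,\qquad B=\Sigma^{1/2}(A_0A_0^{\mathsf T})^{-1/2},$$
where the diagonal matrix $\Sigma$ holds the $k$ largest eigenvalues of $J$.

The least eigenvalue of $A_0A_0^{\mathsf T}$ tends to $(\sqrt r-1)^2$, so $\lambda_1\|B\|^2<\lambda_0$ w.h.p. Up to an event of vanishing probability, we can thus write $y=By_0+z_1$, where $z_1$ is additional Gaussian noise of covariance $\lambda_0\mathrm I-\lambda_1BB^{\mathsf T}$.

In both cases, we apply (6) and Lemma 2 to $(A_0,y_0)$. Fix $\mathcal R$ and the auxiliary randomness. Adding $t$ to $T_I$ then adds $A_IR^{-1}t$ to $y$. This leaves $F'$ unchanged and adds $R^{-1}t$ to $Y$. Hence, whenever $A_I$ has full column rank,
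$$Y=R^{-1}T_I+w,\tag{13}$$
where $w$ depends only on $\mathcal R$ and the auxiliary randomness. In the Gaussian case, $w=R^{-1}G(\bar x'-\hat x')$.

**Moments of the gain.** Given $\epsilon\in(0,1)$, choose $C$ with $\mathsf E(\mathrm x^2-C)_+<\epsilon$. Put $\psi_C=\min(\psi,C)$ and
$$Z_n=\frac1n\sum_i\psi_C(\bar x_i,\hat x_i).$$
On the event $\{D_n\le P+1\}$, Lemma 2(i) gives
$$D_n=P-\frac1n\sum_i(2\bar x_i\hat x_i-\hat x_i^2)+o_P(1).$$
We have $\psi(a,t)-\psi_C(a,t)\le(a^2-C)_+$. By Jensen's inequality and the law of large numbers in $L^1$, the average of $(\bar x_i^2-C)_+$ is below $\epsilon$ w.h.p. Thus, w.h.p.,
$$D_n\le P+1\quad\Longrightarrow\quad Z_n\ge P-D_n-2\epsilon.\tag{14}$$

Let $\mathcal A$ be an event determined by $D_n$. By exchangeability,
$$\mathsf E[Z_n^L1_{\mathcal A}]=\mathsf E\Big[1_{\mathcal A}\prod_{i\in I}\psi_C(\bar x_i,\hat x_i)\Big]+o(1).$$
The product vanishes unless $I$ lies in the support $\hat S$ of $\hat x$. In that case $\hat x_I=Y$ by Lemma 1. The function $\psi_C$ is uniformly continuous when its first argument is bounded. So (13) and Lemma 2(ii) give
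$$\mathsf E[Z_n^L1_{\mathcal A}]=\mathsf E\Big[1_{\mathcal A\cap\{I\subset\hat S\}}\prod_{i\in I}\psi_C(\eta(T_i),T_i+w_i)\Big]+o(1).\tag{15}$$

**Proposition 2.** Let $\bar H$ be the supremum in (9). Drop the indicator in (15) and condition on $w$. Lemma 2(ii) gives $\limsup\mathsf EZ_n^L\le\bar H^L$ for every $L$. By Markov's inequality with $L\to\infty$, we have $Z_n\le\bar H+\epsilon$ w.h.p. Since $\epsilon$ is arbitrary, (14) proves (9).

**Proposition 1.** Lemma 2(i) implies, for any estimator $v$,
$$\|x-v\|^2/n=M+\|v-\bar x\|^2/n+o_P(1)\,(1+\|v\|/\sqrt n).\tag{16}$$
In particular, $D_n\ge M-o_P(1)$.

Fix $D\in[M,D_*)$. Since $H$ is continuous, we can choose $\epsilon$ so small that
$$\bar H:=\max\{H(D'):D'\ge M,\ |D'-D|\le2\epsilon\}<P-D-3\epsilon.$$
Take $\mathcal A=\{|D_n-D|\le\epsilon\}$. On $\mathcal A\cap\{I\subset\hat S\}$, Lemma 1 and (7) give $\|\hat x'-x'\|^2/n=D_n+o_P(1)$.

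Define $D'\ge M$ by $\|\bar x'-\hat x'\|^2/k=r(D'-M)$. By (16) for the reduced system, we can bound the indicator in (15) by $1\{|D'-D|\le2\epsilon\}$ at a cost of $o(1)$.

Given $(A',y',\omega)$, the entries of $G(\bar x'-\hat x')$ are i.i.d. $\mathcal N(0,r(D'-M))$. Hence (15) is at most $\bar H^L+o(1)$. With (14),
$$\limsup\Pr(\mathcal A)\le\Big(\frac{\bar H}{P-D-3\epsilon}\Big)^L\quad\text{for every }L.$$
So $\Pr(\mathcal A)\to0$. Finitely many such intervals cover any compact subset of $[M,D_*)$, which proves the bound.

Finally, $P-H(M)=M+\mathsf E\min\{\eta(T)^2,(\eta(T)-T)^2\}$. The function $\eta$ is real analytic and strictly increasing. It is not the identity, because $\mathsf E\,\eta(T)^2\le P<\mathsf E\,T^2$. The minimum is therefore positive almost surely, and $D_*>M$. ∎

## Appendix C: Near-Minimizers at High Thresholds

From now on, $A$ is Gaussian and the source is sparse Gaussian. Put $\nu=\lambda_0+\alpha r$ and divide $x,z,y,\theta$ by $\sqrt\nu$. In these units, the nonzero source entries have variance $\varsigma^2=1/\nu$, and $\lambda_0+r\alpha\varsigma^2=1$. Define
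$$\mathrm b=\mathrm x+N,\qquad p=\Pr\{|\mathrm b|>\theta\},\qquad\varrho=\max\{1,1/(\alpha\varsigma^2)\}\ge r.$$
Fix $\bar\varsigma\ge\max(1,\varsigma)$. We say that the threshold is *high* if $\varrho\le p^{-2/3}$ and $p\le p_*$, where $p_*$ is a sufficiently small constant depending only on $\bar\varsigma$. We assume this throughout the appendix.

We write $X\lesssim X'$ for $X\le e^{C\theta}X'$, with $C$ depending only on $\bar\varsigma$. All parameters are fixed as $n\to\infty$, so such bounds absorb $o(1)$ terms. We have
$$\Pr\{|N|>\theta\}\le p\le e^{-\theta^2/(2+2\bar\varsigma^2)}.$$
Thus $\theta$ is large, $\log(1/p)\le0.51\,\theta^2$, and $e^{C\theta}$ is smaller than any fixed negative power of $p$.

Mills' ratio shows that the density of $\mathrm b$ on $\{|t|\ge\theta-2\}$ is $\lesssim p$, and that
$$\mathsf E[\mathrm b^2;|\mathrm b|>\theta-2]\lesssim p,\qquad\mathsf E(\mathrm b^2-\theta^2)_+\ge p.$$

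Let $b=A^{\mathsf T}y$. By (6) with $L=2$ and $b_I=R^{\mathsf T}y^\circ$, two pairs $(x_i,b_i)$ converge to independent copies of $(\mathrm x,\mathrm b)$. Their moments are bounded. Hence empirical averages of almost surely continuous functions of polynomial growth converge in probability. Also, $\|y\|^2/k\to1$.

Put $h_i=b_i1\{|b_i|>\theta\}$, and define the gain $\Gamma(v)=(\|x\|^2-\|x-v\|^2)/n$. With $m(a)=\mathsf E[N^2;|N|>a]$, we have
$$\Gamma(h)\to\Gamma_0:=\alpha(\varsigma^2-1)\,m\big(\theta/\sqrt{1+\varsigma^2}\big)-(1-\alpha)\,m(\theta).$$

**Lemma 3.** *Let $\gamma=1/(40000\,\bar\varsigma^2)$. W.h.p., every $v$ with $F(v)\le\min F+\theta^2$ satisfies*
$$\|v\|_0\lesssim pn,\qquad\|v-h\|^2\lesssim p^{1+\gamma}n,\qquad|\Gamma(v)-\Gamma_0|\lesssim p^{1+\gamma/2}.$$
*Moreover, w.h.p. $\|x_U\|^2\lesssim pn$ for all sets $U$ with $|U|\lesssim pn$.*

*Proof. Step 1: uniform bounds.* For $|S|=s$, let $\Pi_S$ project onto the range of $A_S$, and put $t_s=\sqrt s+\sqrt{2s\log(e^2n/s)}$. Given $x$, the vector $y-A_Sx_S$ is white Gaussian and independent of $A_S$, with variance at most $\lambda_0+\|x\|^2/k\to1$.

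We use Gaussian concentration and the singular value bounds of [15]. A union bound over the sets of size $s$ has failure probability at most $3e^{-s}$. So w.h.p., for all $S$ with $pn\le s\le\min(k,n)$,

- $\|\Pi_S(y-A_Sx_S)\|\le1.01\,t_s$;
- all singular values of $A_S$ are within $t_s/\sqrt k$ of $1$.

*Step 2: a first bound on the support.* Let $v$ be as in the lemma, with support $S$ of size $s$. Comparison with $F(0)$ gives
$$\theta^2(s-1)\le\|\Pi_Sy\|^2\le\|y\|^2,$$
so $s\le2k/\theta^2$.

Suppose that $s\ge s_0:=\lceil p^{4\gamma}n/\varrho\rceil$. Then $n/s\le p^{-2/3-4\gamma}$. This gives $t_s\le0.85\,\theta\sqrt s$ and $\|A_S\|\le3$. By the choice of $\gamma$,
$$\frac1n\sum_ix_i^2\,1\{|x_i|>\theta/50\}\to\alpha\varsigma^2\,m\Big(\frac{\theta}{50\varsigma}\Big)\le\frac{p^{4\gamma}}{2\varrho}.$$
Hence $\|x_S\|^2\le(\theta^2/2500+1)s$. It follows that
$$\|\Pi_Sy\|\le3\|x_S\|+1.01\,t_s\le0.95\,\theta\sqrt s,$$
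which is a contradiction for large $n$. Thus $s<s_0$.

*Step 3: comparison with hard thresholding.* The vector $h$ also has fewer than $s_0$ nonzero entries. For such vectors $u$, Step 1 gives $|\|Au\|^2-\|u\|^2|\le\kappa\|u\|^2$ with $\kappa\lesssim p^{2\gamma}$. Put
$$f_i=(b_i-v_i)^2+\theta^21\{v_i\ne0\}-\min(b_i^2,\theta^2)\ge0.$$
Expanding $F(v)\le F(h)+\theta^2$ gives
$$\sum_if_i\le\kappa\big(2\|v-h\|^2+3\|h\|^2\big)+\theta^2.\tag{17}$$
For $0<w\le\theta$, we also have
$$\|v-h\|^2\le\frac{2\theta}{w}\sum_if_i+10\theta^2\,\#\{i:||b_i|-\theta|<w\}.\tag{18}$$
This follows coordinate by coordinate.

- If $|b_i|\ge\theta+w$, then either $f_i=(v_i-h_i)^2$, or $v_i=0$ and $f_i=b_i^2-\theta^2\ge wb_i^2/(2\theta)$.
- If $|b_i|\le\theta-w$, then $h_i=0$ and $f_i\ge(1-b_i^2/\theta^2)v_i^2\ge wv_i^2/\theta$.
- Otherwise, $(v_i-h_i)^2\le2(v_i-b_i)^2+2b_i^2\le2f_i+10\theta^2$.

Take $w=p^\gamma$. The count in (18) is $\lesssim pwn$, and $\|h\|^2\lesssim pn$. Combining (17) and (18) gives $\|v-h\|^2\lesssim p^{1+\gamma}n$ and $\sum_if_i\lesssim pn$.

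If $v_i\ne0$ and $|b_i|\le\theta-1$, then $f_i\ge1$. Hence $\|v\|_0\lesssim pn$. Splitting the entries of $x$ at the level $2\bar\varsigma\theta$ gives the bound on $\|x_U\|^2$. The bound on $\Gamma(v)$ now follows from the Cauchy–Schwarz inequality on the union of the supports of $v$ and $h$. ∎

**Lemma 4.** *If $\varsigma\le1$, then $\Pr\{|((J-\mathrm I)\hat x)_1|>3\}\lesssim\varrho p^{2+\gamma}$.*

*Proof.* Keep $w=p^\gamma$. Let $\chi$ be the odd continuous function that vanishes on $[0,\theta-w]$, is the identity on $[\theta,\infty)$, and is linear in between. It is $(\theta/w)$-Lipschitz. By Lemma 3, the vector $u=\hat x-\chi(b)$ w.h.p. satisfies $\|u\|_0\lesssim pn$ and $\|u\|^2\lesssim p^{1+\gamma}n$.

For $|U|\le pn$, apply Step 1 to a set of size $\lesssim pn$ that contains $U$ and the support of $u$. This gives
$$\|((J-\mathrm I)u)_U\|^2\lesssim\varrho p\,\|u\|^2\lesssim\varrho p^{2+\gamma}n.$$
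The bound is below $pn/2$. Hence the number of entries of $(J-\mathrm I)u$ that exceed $1$ in modulus is $\lesssim\varrho p^{2+\gamma}n$. By exchangeability, the first entry does so with probability $\lesssim\varrho p^{2+\gamma}$.

Next use (6) with $L=1$. Write $G=g^{\mathsf T}$ and $b'=A'^{\mathsf T}y'$. Then
$$((J-\mathrm I)\chi(b))_1=R\,g\cdot\chi(b'+y^\circ g)+o_P(1).$$
Given $b'$, the variable $g\cdot\chi(b')$ is Gaussian, and its variance is w.h.p. $\lesssim rp\le p^{1/3}$. So, outside an event of probability $\lesssim p^3$, we have
$$|g\cdot\chi(b')|\le1,\qquad|y^\circ|\le4\theta,\qquad\max_j|g_j|\le1/(4\theta).$$
In that case,
$$|g\cdot\chi(b'+y^\circ g)-g\cdot\chi(b')|\le\frac{4\theta^2}{w}\sum_jg_j^2\,1\{|b'_j|>\theta-2\}.$$
The right side is w.h.p. $\lesssim rp^{1-\gamma}$, and hence below $1/2$. Thus $|((J-\mathrm I)\chi(b))_1|\le2$ outside an event of probability $\lesssim p^3$. ∎

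## Appendix D: Proof of Proposition 3

### A. Part (i)

Here $\varsigma>1$. Take $\bar\varsigma=\varsigma$ and let $\theta$ grow with the other parameters fixed. The threshold is eventually high, and $\Gamma_0/p\to\infty$. For a large fixed $\theta$, Lemma 3 gives $\Gamma(\hat x)\ge p$ w.h.p. This proves (i).

For part (ii), we have $\varsigma\le1$. Take $\bar\varsigma=1$, so that all constants are absolute. Note that $\varrho=\nu/\alpha\ge1/\alpha_0$. We distinguish the cases $p>\varrho^{-3/2}$ and $p\le\varrho^{-3/2}$.

### B. Part (ii) for $p>\varrho^{-3/2}$

We show that $\hat x$ has much more energy than the posterior mean.

*The posterior mean.* Return for a moment to the original units. Choose a regular $\lambda_1\in(0.9\lambda_0,\lambda_0]$, and view $y$ as a noisier version of an observation with noise variance $\lambda_1$. Let $\bar x$ be the posterior mean given that observation.

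We claim that $\tau^2>0.9$. Suppose otherwise, and put $\ell=\sqrt{\log(1/\alpha)}$. By (11), $\pi_N\le2\sqrt\alpha$ when $|N|\le\ell\tau$. Hence, for small $\alpha_0$,
$$\mathsf E[N^2(1-\pi_N)]\ge(1-2\sqrt\alpha)\,\mathsf E[N^2;|N|\le\ell\tau]\ge\tau^4.$$
Indeed, the last expectation exceeds $0.99$ if $\ell\tau\ge4$, and is at least a constant times $\ell^3\tau^3$ otherwise.

By (11), this gives $M\ge\alpha\tau^2$. Then (4) gives $\tau^2\ge\lambda_1+\alpha r\tau^2>\nu\tau^2$, which contradicts $\nu\ge1$.

Since $\tau^2>0.9$, the bound $\pi_N\le\pi_N^{0.8}$ and (11) give $\alpha-M\le C\alpha^{1.8}/(1+\tau^2)$. Then (4) gives $\tau^2\ge\nu/2$. In the rescaled units, therefore,
$$\|\bar x\|^2/n\to q=(\alpha-M)/\nu\le C'\varrho^{-1.8}.\tag{19}$$

*The energy of $\hat x$.* Let $\theta_1>\theta$ be the threshold with tail probability $p_1=\varrho^{-3/2}$. It is high. Let $h^1$ be the hard thresholding of $b$ at $\theta_1$. By Step 3 of Lemma 3 at this threshold, w.h.p.
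$$F(\hat x)\le F(h^1)\le\|y\|^2-\sum_i(b_i^2-\theta_1^2)_++\kappa\|h^1\|^2\le\|y\|^2-p_1n/2.$$
The vector $\hat x$ is a least squares fit on its support, so $F(\hat x)\ge\|y\|^2-\|A\hat x\|^2$. Its support has size at most $\min(k,n)$, so Step 1 gives $\|A\hat x\|^2\le C\log(e\varrho)\|\hat x\|^2$. Thus, for small $\alpha_0$, w.h.p.
$$\beta:=\|\hat x\|^2/n\ge\frac{c\,\varrho^{-3/2}}{\log(e\varrho)}\ge25q,$$
where the last step uses (19).

Lemma 2(i) now gives $\Gamma(\hat x)\le2(\sqrt q+o_P(1))\sqrt\beta-\beta\le-\beta/2$ w.h.p. This implies (10).

### C. Part (ii) for $p\le\varrho^{-3/2}$

Now the threshold is high. At $\nu=1$, the error in Lemma 3 can exceed $|\Gamma_0|$, so we need a finer estimate.

*Step 1: one coordinate.* Use (6) with $L=1$ and $G=g^{\mathsf T}$. Let $\mathcal F$ be generated by $(A_I,A',x',z',\omega)$. Put
$$e=x'-\hat x',\qquad\sigma^2=\lambda_0+\|e\|^2/k,\qquad X=Rx_1,\qquad\xi=g\cdot e+z^\circ.$$
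Given $\mathcal F$, the variable $\xi$ is $\mathcal N(0,\sigma^2)$ and independent of $X$. Let
$$W(v')=y^\circ-g\cdot v',\qquad W=W(\hat x')=X+\xi,\qquad K=1\{\hat x_1\ne0\}.$$
Consider the inequality
$$W(v')^2+F'(v')\le F'(\hat x')+\theta^2.\tag{20}$$
Its left side is $F(0,v')$. Lemma 1 therefore gives two facts.

- If $K=0$, then (20) holds for $v'=\hat x_{I^c}$. In particular, $|W(v')|\le\theta$.
- If (20) holds strictly for some $v'$, then $K=0$. In particular, $K=1$ implies $|W|\ge\theta$.

Put $\zeta=\varrho p^{1+\gamma/3}$. Lemma 3 applies to $\tilde x$, and $\sigma^2=1-r\Gamma(\tilde x)+o_P(1)$. Also $0\le-\Gamma_0\lesssim p$. So the $\mathcal F$-measurable event
$$\mathcal E'=\big\{|R-1|\le n^{-1/4},\ \ \|\hat x'\|^2\lesssim pn,\ \ 1-\zeta\le\sigma^2\le1+p^{1/4}\big\}$$
holds w.h.p.

Let $\mathcal E$ be the event on which the bounds of Lemma 3 hold, $\|h\|^2\lesssim pn$ and $\|x\|^2\le n$. It is invariant under permutations of the coordinates. Exchangeability and Lemma 1 give
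$$\mathsf E[\Gamma(\hat x)1_{\mathcal E}]=\mathsf E[R^{-2}(X^2-\xi^2)K1_{\mathcal E}]=\mathsf E[(X^2-\xi^2)K1_{\mathcal E'}]+o(1).\tag{21}$$
The last step uses uniform integrability, which holds because $\sigma$ is bounded on $\mathcal E\cup\mathcal E'$.

*Step 2: an exceptional event.* Put $c(v')=e\cdot(v'-\hat x')/(k\sigma^2)$. Let $\mathcal B$ be the event that $K=0$ and that $v'=\hat x_{I^c}$ violates one of the bounds
$$|W(v')-W|\le5,\qquad|c(v')|\le\zeta/(10\theta).\tag{22}$$
Lemma 3, applied to $\hat x$ and $\tilde x$, gives $|c(v')|\lesssim rp^{1+\gamma/2}$ w.h.p. This implies the second bound.

For the first, note that $R\,g\cdot v'=((J-\mathrm I)\hat x)_1$ when $K=0$. Also, on $\mathcal E'$, the variable $g\cdot\hat x'$ is conditionally Gaussian with variance $\lesssim p^{1/3}$. Lemma 4 therefore gives
$$\Pr(\mathcal B)\lesssim\varrho p^{2+\gamma}.\tag{23}$$

*Step 3: zero source entries.* If $x_1=0$, the integrand in (21) is $-\xi^2K$, and $W=\xi$. Outside $\mathcal B$, the inequality $|\xi|>\theta+5$ forces $K=1$. The contribution of these entries to (21) is thus at most
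$$-e^{-\theta^2/2-C\theta}+\Pr(\mathcal B).\tag{24}$$

*Step 4: nonzero source entries.* Condition on $\mathcal F$, within $\mathcal E'$, and on $x_1\ne0$. Then $X\sim\mathcal N(0,R^2\varsigma^2)$. Write
$$\xi=aW+U,\qquad a=\frac{\sigma^2}{\sigma^2+R^2\varsigma^2},\qquad g=\frac{\xi\,e}{k\sigma^2}+g^\perp.$$
The Gaussian variables $W$, $U$ and $g^\perp$ are independent, and they determine $K$. Moreover,
$$X^2-\xi^2=(1-2a)W^2-2UW,\qquad W(v')=W-c(v')\,\xi-g^\perp\cdot(v'-\hat x').\tag{25}$$
The variance of $W$ is at most $1+\varsigma^2+2p^{1/4}$. Hence its density $f$ satisfies $\alpha f(\theta)\lesssim p$, and $\alpha\,\mathsf E[W^2;|W|\ge\theta]\lesssim p$.

Since $\varsigma\le1$, we have $1-2a\le2\zeta+o(1)$. So the term $(1-2a)W^2$ contributes $\lesssim\zeta p$ to (21).

It remains to bound $-\mathsf E[UWK]$. At a cost $\lesssim p^3$, we restrict it to the window
$$\mathcal W=\{\theta\le|W|\le4\theta,\ |U|\le3\theta\}.$$
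Put $\varphi=|UW|1_{\mathcal W}$. Since $\mathsf E[UW1_{\mathcal W}]=0$,
$$-\mathsf E[UWK1_{\mathcal W}]=\mathsf E[\varphi(1-K);UW>0]-\mathsf E[\varphi(1-K);UW<0].\tag{26}$$
We compare the two terms through the map
$$(W,U,g^\perp)\mapsto(W-\zeta\operatorname{sgn}W,\,-U,\,g^\perp).$$

Take a point of $\mathcal W\setminus\mathcal B$ with $K=0$, and keep its vector $v'=\hat x_{I^c}$ fixed. By (22), $W(v')$ has the sign of $W$ and modulus at least $\theta-5$. The map changes $\xi$ by at most $7\theta$. By (22) and (25), it moves $W(v')$ towards zero by an amount between $0.3\zeta$ and $1.7\zeta$. The reduced cost $F'$ does not change. So (20) holds strictly at the image, and $K=0$ there.

The map reverses the sign of $UW$ and preserves the law of $(U,g^\perp)$. Apart from the contribution of $\mathcal B$, a change of variables therefore bounds (26) by $\mathsf E|U|$ times the $L^1$ distance between
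$$t\mapsto|t|\,f(t)\,1\{\theta\le|t|\le4\theta\}$$
and its inward shift by $\zeta$. This distance is at most $\zeta$ times the total variation of the function, which is $4\theta f(\theta)$.

The event $\mathcal B$ contributes at most $12\theta^2\Pr(\mathcal B)$ after averaging. By (23), the nonzero entries contribute $\lesssim\varrho p^{2+\gamma/3}$ to (21) in total.

*Step 5: comparison.* Steps 3 and 4 give
$$\limsup_{n\to\infty}\mathsf E[\Gamma(\hat x)1_{\mathcal E}]\le e^{C\theta}\varrho p^{2+\gamma/3}-e^{-\theta^2/2-C\theta}.\tag{27}$$
We claim that $\varrho p^2\le16e^{-\theta^2/2}$. Start from $p\le e^{-\theta^2/2}+\alpha e^{-\theta^2/(2+2\varsigma^2)}$.

- If the first term is the larger one, then $\varrho p^2\le p\le2e^{-\theta^2/2}$.
- If the second is larger and $\varsigma^2\ge1/4$, then $\varrho\le4/\alpha$ and $p\le2\alpha e^{-\theta^2/4}$.
- If $\varsigma^2<1/4$, then $\varrho p^2\le p^{4/3}\le(2e^{-0.4\theta^2})^{4/3}$.

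The claim holds in each case. Since $p^{\gamma/3}\le e^{-\gamma\theta^2/12}$, the right side of (27) is negative for small $p_*$.

On $\mathcal E$ we have $|\Gamma(\hat x)|\lesssim p$, which is much smaller than the source power $\alpha\varsigma^2=1/\varrho\ge p^{2/3}$. The clipping is therefore inactive w.h.p., and
$$\mathsf E\min\{D_n,2\alpha\varsigma^2\}=\alpha\varsigma^2-\mathsf E[\Gamma(\hat x)1_{\mathcal E}]+o(1).$$
Undoing the rescaling gives (10). ∎
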